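# Exact Representation of Sparse Networks with a Sum in Place of a Product

Claude

*Autonomous unpublished manuscript*

## Abstract

Factorization models represent a graph exactly when its edges can be read off from the signs of a low-rank matrix. The main theorem of Chanpuriya et al. (2023) states that rank $4\alpha^2+1$ suffices for every graph of arboricity $\alpha$. Their argument multiplies a matrix of polynomial values entrywise by its transpose. An eigendecomposition and an identity for the ReLU function then give symmetric nonnegative factors.

We give a simpler proof. If the nodes are placed along a geometric progression, the matrix can be *added* to its transpose, and the only fact needed about rank is subadditivity. This yields rank $8\alpha-3$, which never exceeds $4\alpha^2+1$ and is optimal up to a constant factor. Nonnegative factors then come from a single difference of squares.

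## 1 Introduction

Many models of networks assign short vectors to the nodes and predict links from their dot products. A basic question about such a model is how long the vectors must be to reproduce a given network without error.

**Exact embeddings of sparse graphs.** With two vectors per node, length $2c+1$ is enough for graphs of max degree $c$ (Alon et al., 1985; Chanpuriya et al., 2020). Sparse networks can have nodes of very high degree, so Chanpuriya et al. (2023) gave a bound in terms of the *arboricity* $\alpha$, the least number of forests that cover the edges. They assign each edge to one of its endpoints and give each node a squared polynomial that vanishes at the neighbors assigned to it. This produces a matrix $P$ of rank $O(\alpha)$ such that $i$ and $j$ are adjacent exactly when $P_{ij}=0$ or $P_{ji}=0$. They express the "or" by the product $P_{ij}P_{ji}$, which squares the rank bound.

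**Sums instead of products.** In general the sum $P_{ij}+P_{ji}$ cannot detect a zero, because the other term may be large. We assign each edge to its later endpoint in an ordering of the nodes, and we arrange that the term belonging to the earlier node is always close to $1$. The sum is then close to $1$ on edges, and close to $2$ or larger on non-edges.

**Geometric spacing: Motivating example.** Take the path $1-2-3$ and place node $j$ at $t=10^{-j}$. Give the nodes the polynomials $1$, $(1-10t)^2$ and $(1-100t)^2$, so that each vanishes at that node's earlier neighbor, if there is one. Listing their values as rows gives

$$
P=\begin{pmatrix}1&1&1\\0&0.81&0.9801\\81&0&0.81\end{pmatrix},
\qquad
P+P^\top=\begin{pmatrix}2&\mathbf{1}&82\\ \mathbf{1}&1.62&\mathbf{0.9801}\\82&\mathbf{0.9801}&1.62\end{pmatrix}.
$$

The edges are exactly the entries of $P+P^\top$ below $3/2$. The same spacing and threshold work for every graph.

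**Summary of main contributions.**

- We prove the arboricity theorem from one explicit formula, without entrywise products or the rank inequality for them. The resulting dimension is linear in $\alpha$.
- Our proof establishes the stated bound $4\alpha^2+1$ for every $\alpha$. The argument in the arXiv version of Chanpuriya et al. (2023) omits one polynomial coefficient and gives $(2\alpha+1)^2+1$ once this is restored (Appendix A.1).
- We obtain nonnegative factors without an eigendecomposition or the ReLU identity. A rank-$k$ factorization needs $2k+2$ communities in place of $6k$, and a graph of arboricity $\alpha\ge1$ needs $8\alpha-2$ in place of $6(4\alpha^2+1)$.

## 2 Graph Factorization Models

Throughout, $A\in\{0,1\}^{n\times n}$ is the adjacency matrix of a simple undirected graph. We write $J$ for the $n\times n$ all-ones matrix and $\mathbf 1_m$ for the all-ones vector of length $m$. The step function $H$ acts entrywise, with values $1$, $0$ and $1/2$ on positive, negative and zero entries. The *degeneracy* of a graph is the least $d$ for which the nodes can be numbered so that each has at most $d$ earlier neighbors.

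**Exact representation.** In the logistic principal components analysis (LPCA) model, an exact factorization of dimension $k$ is a pair $X,Y\in\mathbb R^{n\times k}$ with

$$A=H(XY^\top).$$

Such a pair exists if and only if $A=H(M)$ for some $M$ of rank at most $k$. Every entry of $M$, including those on the diagonal, must be nonzero and have the correct sign. For the logistic function $\sigma$, it follows that $\sigma(\lambda M)\to A$ as $\lambda\to\infty$.

**Community factorization.** In the model of Chanpuriya et al. (2023), an exact factorization is a pair of nonnegative matrices $B\in\mathbb R_+^{n\times k_B}$ and $C\in\mathbb R_+^{n\times k_C}$ with

$$A=H(BB^\top-CC^\top).$$

The columns of $B$ and $C$ are called homophilous and heterophilous communities. In both models, appending zero columns raises the dimension to any larger value.

## 3 Related Work

**Sign rank via polynomials.** The least dimension of an exact LPCA factorization is known as the sign rank. The method of encoding a sparse row by a low-degree polynomial is due to Alon et al. (1985), and Chanpuriya et al. (2020) applied it to node embeddings. The closest work to ours is Chanpuriya et al. (2023). From it we keep the idea of orienting the edges and giving each node a squared polynomial with roots at its assigned neighbors. We change the orientation, the normalization and the evaluation points, which lets a sum replace their product. We are not aware of an earlier bound that is linear in the arboricity.

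**Orderings and adjacency labels.** Storing each edge at one endpoint also underlies the adjacency labels of Kannan et al. (1992). These labels decide adjacency with $O(\alpha)$ equality tests. Hatami et al. (2022) show that $q$ equality queries imply sign rank at most $4^q$, which gives a bound exponential in $\alpha$; see also Harms and Zamaraev (2023). The node ordering we use is the standard smallest-last ordering (Matula and Beck, 1983).

**Dot product and attract-repel representations.** Threshold representations with one vector per node are studied by Reiterman et al. (1989) and Fiduccia et al. (1998). Coordinates that grow geometrically along a node ordering are a familiar device in that area. The form $BB^\top-CC^\top$ appears, without nonnegativity, in Peysakhovich and Bottou (2021). We reach it through the classical polarization identity.

## 4 Theoretical Results

The result to be proved is Theorem 4.2 of the arXiv version of Chanpuriya et al. (2023).

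**Theorem 4.1 (Exact LPCA Factorization under an Arboricity Bound, Chanpuriya et al., 2023).** *If the graph of $A$ has arboricity $\alpha$, then $A=H(XY^\top)$ for some $X,Y\in\mathbb R^{n\times(4\alpha^2+1)}$.*

We first prove a stronger form of this theorem and then turn to community factorizations. None of the proofs relies on a cited result.

**Linear bound for exact representation.**

**Theorem 4.2 (Exact LPCA Factorization in Linear Dimension).** *If the graph of $A$ has degeneracy $d$, then $A=H(XY^\top)$ for some $X,Y\in\mathbb R^{n\times(4d+1)}$. If its arboricity is $\alpha\ge1$, then $4d+1\le 8\alpha-3$.*

*Proof.* A subgraph on $m\ge1$ nodes has at most $\alpha(m-1)$ edges, so for $\alpha\ge1$ it has a node of degree at most $2\alpha-1$. Deleting such nodes one at a time and numbering them $n,n-1,\dots,1$ shows that $d\le2\alpha-1$.

Number the nodes so that each set $N(i)=\{u<i: A_{iu}=1\}$ has size at most $d$. For $s>1$, with empty products equal to $1$, define

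$$
P_{ij}=\prod_{u\in N(i)}\left(1-s^{\,u-j}\right)^2,
\qquad
M=\tfrac32J-P-P^\top. \tag{1}
$$

*Rank.* Expanding the product shows that every row of $P-J$ is a linear combination of the $2d$ vectors $(s^{-rj})_{j=1}^n$, $r=1,\dots,2d$. Hence $M=-\tfrac12J-(P-J)-(P-J)^\top$ has rank at most $4d+1$.

*Signs.* Let $s\to\infty$. The factor $(1-s^{u-j})^2$ tends to $1$ if $u<j$, equals $0$ if $u=j$, and tends to $\infty$ if $u>j$. By symmetry it suffices to consider $M_{ij}$ for $j\le i$. Every element of $N(j)$ is then less than $i$, so $P_{ji}\to1$.

- If $A_{ij}=1$, then $j\in N(i)$, so $P_{ij}=0$ and $M_{ij}\to\frac12$.
- If $A_{ij}=0$, then $j\notin N(i)$, so $P_{ij}$ tends to $1$ or $\infty$, and $M_{ij}$ tends to $-\frac12$ or $-\infty$.

Thus $A=H(M)$ for all large $s$. ∎

Theorem 4.1 follows, since

$$(4\alpha^2+1)-(8\alpha-3)=4(\alpha-1)^2\ge0,$$

and for $\alpha=0$ we have $d=0$ and dimension $1$.

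**Nonnegative factors from a difference of squares.** Passing to the community model takes one identity, provided that one of the two factors is positive.

**Lemma 4.3.** *Let $U,Z\in\mathbb R^{n\times k}$, with every entry of $U$ positive. Then there are $B,C\in\mathbb R_+^{n\times k}$ such that $BB^\top-CC^\top=\frac12(UZ^\top+ZU^\top)$.*

*Proof.* Take $B=\frac12(\lambda U+\lambda^{-1}Z)$ and $C=\frac12(\lambda U-\lambda^{-1}Z)$. Expanding gives the identity for every $\lambda>0$, and both matrices are positive for large $\lambda$. ∎

One extra column is enough to make any factor positive. This recovers Theorem 4.4 of Chanpuriya et al. (2023), with $2k+2$ communities in place of $6k$.

**Theorem 4.4 (Community Factorization from Any LPCA Factorization).** *Let $A\in\{0,1\}^{n\times n}$ be any symmetric matrix with $A=H(XY^\top)$, where $X,Y\in\mathbb R^{n\times k}$. Then $A=H(BB^\top-CC^\top)$ for some $B,C\in\mathbb R_+^{n\times(k+1)}$.*

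*Proof.* For $c$ large, the block matrices

$$U=\begin{pmatrix}X+c\,\mathbf 1_n\mathbf 1_k^\top & \ \mathbf 1_n\end{pmatrix},\qquad Z=\begin{pmatrix}Y&\ -c\,Y\mathbf 1_k\end{pmatrix}$$

have $U$ positive and $UZ^\top=XY^\top$. Lemma 4.3 gives $BB^\top-CC^\top=\frac12(XY^\top+YX^\top)$. As $A$ is symmetric, $XY^\top$ and its transpose have the same signs, and so does their average. ∎

For the matrix in Equation 1, no extra column is needed.

**Corollary 4.5 (Exact Community Factorization in Linear Dimension).** *If the graph of $A$ has degeneracy $d$, then $A=H(BB^\top-CC^\top)$ for some $B,C\in\mathbb R_+^{n\times(2d+1)}$. For arboricity $\alpha\ge1$, this uses at most $8\alpha-2$ communities in total.*

*Proof.* Fix $s$ so that $A=H(M)$, and let $U_{jr}=s^{-rj}>0$ for $r=0,\dots,2d$. The expansion in the proof of Theorem 4.2 gives $\frac34J-P=ZU^\top$ for some $Z\in\mathbb R^{n\times(2d+1)}$. Then $M=UZ^\top+ZU^\top$, and Lemma 4.3 applies. ∎

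**An explicit choice of spacing.** The proofs need only some large $s$, but $s=10$ always works. On an edge with $j<i$, we have $P_{ij}=0$ and $P_{ji}\le1$, so $M_{ij}\ge\frac12$. Whenever $j\notin N(i)$, the factors with $u>j$ exceed $1$, so

$$P_{ij}\ge\prod_{m\ge1}(1-10^{-m})^2\ge\Big(1-\sum_{m\ge1}10^{-m}\Big)^2=\tfrac{64}{81}>\tfrac34 .$$

On a non-edge this bound applies to both $P_{ij}$ and $P_{ji}$, so $M_{ij}<0$.

These results concern capacity only. With $s=10$ the coordinates have $O(\alpha n)$ digits, compared with $O(\alpha\log n)$ in the earlier construction. Moreover, the factors $B$ and $C$ are nearly equal and should not be read as meaningful communities.

## 5 Conclusion

Placing the nodes on a geometric progression, in degeneracy order, lets a sum detect the edges of a sparse graph. This removes the entrywise product from the proof of the arboricity theorem, and with it the quadratic dependence on $\alpha$. Since powers of the evaluation points are positive, the same formula gives symmetric nonnegative embeddings. By Appendix A.2, the best possible LPCA dimension for graphs of arboricity at most $\alpha$ lies between $2\alpha+1$ and $8\alpha-3$. We leave the exact constant open.

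## References

N. Alon, P. Frankl, and V. Rödl. Geometrical realization of set systems and probabilistic communication complexity. *FOCS*, 1985.

N. Alon, S. Moran, and A. Yehudayoff. Sign rank versus VC dimension. *COLT*, 2016. arXiv:1503.07648.

S. Chanpuriya, C. Musco, K. Sotiropoulos, and C. E. Tsourakakis. Node embeddings and exact low-rank representations of complex networks. *NeurIPS*, 2020. arXiv:2006.05592.

S. Chanpuriya, R. A. Rossi, A. Rao, T. Mai, N. Lipka, Z. Song, and C. Musco. Exact representation of sparse networks with symmetric nonnegative embeddings. *NeurIPS*, 2023. arXiv:2111.03030, first posted in 2021.

C. M. Fiduccia, E. R. Scheinerman, A. Trenk, and J. S. Zito. Dot product representations of graphs. *Discrete Mathematics*, 181, 1998.

N. Harms and V. Zamaraev. Randomized communication and implicit representations for matrices and graphs of small sign-rank. arXiv:2307.04441, 2023.

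H. Hatami, P. Hatami, W. Pires, R. Tao, and R. Zhao. Lower bound methods for sign-rank and their limitations. *APPROX/RANDOM*, 2022.

S. Kannan, M. Naor, and S. Rudich. Implicit representation of graphs. *SIAM Journal on Discrete Mathematics*, 5, 1992.

D. W. Matula and L. L. Beck. Smallest-last ordering and clustering and graph coloring algorithms. *Journal of the ACM*, 30, 1983.

A. Peysakhovich and L. Bottou. An attract-repel decomposition of undirected networks. Preprint, 2021.

J. Reiterman, V. Rödl, and E. Šiňajová. Embeddings of graphs in Euclidean spaces. *Discrete & Computational Geometry*, 4:349–364, 1989.

## A Appendix

Neither part of this appendix is used in Section 4.

### A.1 Rank of the Product Construction

The proof in the arXiv version of Chanpuriya et al. (2023) stores a polynomial of degree $2\alpha$ in $2\alpha$ coefficients, whereas $2\alpha+1$ are needed. With this correction, its count gives $(2\alpha+1)^2+1$. A sharper count would not recover the stated bound, because the matrix built there can have rank greater than $4\alpha^2+1$.

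To see this, take three disjoint stars rooted at their centers $c_1,c_2,c_3$, with leaf sets $L_1,L_2,L_3$ of size three. Here $\alpha=1$, and nodes are identified with distinct integers. On the leaves, that construction has entries $\epsilon-R_{ij}$, where

$$R_{ij}=(i-c_b)^2(j-c_a)^2\qquad\text{for } i\in L_a,\ j\in L_b.$$

Define a $9\times9$ matrix $F$ by $F_{i,(a,b)}=(i-c_b)^2$ if $i\in L_a$, and $0$ otherwise. Then $R=F\Pi F^\top$, where the permutation matrix $\Pi$ exchanges $(a,b)$ and $(b,a)$. The matrix $F$ is block diagonal. Since $(i-c)^2=(1,i,i^2)\cdot(c^2,-2c,1)$, each block is a product of two matrices that are invertible by the Vandermonde determinant. Thus $R$ has rank $9$, and the constructed matrix has rank at least $8$, while $4\alpha^2+1=5$.

### A.2 Linear Dimension Is Necessary

The following is the standard linear dependence argument, which underlies the dual sign rank of Alon et al. (2016).

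**Theorem A.1 (Lower Bound for Exact LPCA Factorization).** *For every $\alpha\ge1$, some graph of arboricity at most $\alpha$ has no exact LPCA factorization of dimension $2\alpha$.*

*Proof.* Take an independent set $S$ of $2\alpha+1$ nodes. For each $T\subseteq S$ with $|T|\le\alpha$, add a node $v_T$ with neighborhood $T$. Color the edges at each $v_T$ with distinct colors from $\{1,\dots,\alpha\}$. Every color class is a forest of stars, so the arboricity is at most $\alpha$.

Suppose that $A=H(XY^\top)$, where $X$ and $Y$ have rows $x_i,y_i\in\mathbb R^{2\alpha}$. There is a nontrivial relation $\sum_{u\in S}a_uy_u=0$. After negating it if necessary, $T=\{u:a_u>0\}$ has size at most $\alpha$. Now $x_{v_T}\cdot y_u$ is positive for $u\in T$ and negative for $u\in S\setminus T$. Hence $\sum_{u\in S}a_u\,(x_{v_T}\cdot y_u)>0$, which contradicts the relation. ∎
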